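\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title[Scalable regularization to all orders]{Scalable regularization to all orders for distributionally robust learning over deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

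\begin{document}

\begin{abstract}
We determine to which order in the radius $\delta$ the $p$-Wasserstein robust risk of a deep ResNet can be reproduced by a scalable regularizer. For smooth networks with spectrally bounded weights, and for data carrying Gaussian noise, every order $k<p$ is attained. In particular, every order is attained for adversarial training, where $p=\infty$. The regularizer is a universal function of the Gram matrix of finitely many adjoint vectors, and it defines a mean-field control problem whose number of state variables depends only on $k$ and $p$. The $O(\delta^k)$ error is uniform in the weights, the width and the input dimension. No concavity and no lower bound on the gradient of the loss are assumed. We also prove two lower bounds. Orders above $p$ require superpolynomially many passes through the network, and on noiseless data no bounded number of passes improves on the $O(\delta^2)$ error of gradient regularization.
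\end{abstract}

\maketitle

\section{Introduction}

How much of adversarial learning can be reproduced by a regularizer that is cheap to evaluate? The question compares a distributionally robust problem
\begin{equation}\label{eq:DRO}
\inf_{\theta\in\Theta}\A_\delta(\theta),\qquad \A_\delta(\theta):=\sup_{\tilde\mu:\,W_p(\mu_0,\tilde\mu)\le\delta}J(\tilde\mu,\theta),
\end{equation}
with a regularized problem
\begin{equation}\label{eq:Reg}
\inf_{\theta\in\Theta}\{J(\mu_0,\theta)+R_\delta(\theta)\}.
\end{equation}
Here $J(\mu,\theta)=\int j(x,\theta)\,d\mu(x)$ is the risk for a loss $j$, and $\mu_0$ is a data distribution on $\R^d$.

For several linear models the two problems coincide \cite{BKM}. For deep ResNets, C.~A.~Garc\'ia Trillos and N.~Garc\'ia Trillos \cite{GG} showed that a penalty on $\nabla_xj$ reproduces $\A_\delta$ up to $O(\delta^2)$, uniformly in $\theta$. They also showed that the regularized problem is \emph{scalable}: it is an optimal control problem with a dimension-free number of state variables in $\R^d$. At the next order they met an obstacle. Their formal expansion gives one objective when the gradient is much larger than $\delta$, another when it is much smaller, and no formula in between. The second objective involves the top eigenvalue of the Hessian, for which they have no scalable formulation. Small gradients cannot be assumed away, since the penalty is designed to produce them. Where they occur, the adversary solves a high-dimensional nonconcave problem however small $\delta$ is.

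In this paper we show that noise in the data removes this obstacle at all orders. The derivatives of a ResNet have dimension-free Hilbert--Schmidt norms. We deduce that, at a noisy input, a nearly globally optimal attack lies in the span of a bounded number of adjoint vectors. Both the error and the failure probability are as high a power of the radius as we wish. We describe the setting in the next two subsections and state the results in section \ref{sec:results}.

\subsection{Network models}

As in \cite{GG}, a control $\theta:[0,T]\to\Theta_0$ determines the flow and the loss
\begin{equation}\label{eq:ODE}
\dot X_{x,t}=f(X_{x,t},\theta_t),\quad X_{x,0}=x,\qquad j(x,\theta)=\ell(X_{x,T},\theta_T)+\int_0^T\Phi(X_{x,t},\theta_t)\,dt .
\end{equation}
The set $\Theta$ is any family of controls along which $f(\xi,\theta_t)$ and $\Phi(\xi,\theta_t)$ are integrable in $t$ for each $\xi$.

\subsubsection{Further notation}
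We write $|\cdot|$ for the Euclidean or Hermitian norm. If $A$ is an $a$-linear map on $\R^d$, then $\|A\|$ is its operator norm \emph{as a linear map on the Hilbert space $(\R^d)^{\otimes a}$}, and similarly over $\Cx$. For a linear map this is the spectral norm. For a scalar-valued form, such as $D^a_xj$, it is the Hilbert--Schmidt norm. Operator norms multiply under tensor products, so
\begin{equation}\label{eq:submult}
\|A[B_1,\dots,B_a]\|\le\|A\|\,\|B_1\|\cdots\|B_a\|
\end{equation}
for multilinear maps $B_i$. We often omit $\theta$ from $j(x,\theta)$.

\begin{assumption}\label{A1}
The functions $f,\ell,\Phi$ are smooth in $\xi$, and for every $a\ge1$ the norms $\|D_\xi^af\|$, $\|D^a_\xi\ell\|$ and $\|D^a_\xi\Phi\|$ are at most $M_a$ on $\R^d\times\Theta_0$.
\end{assumption}

\begin{example}\label{ex:layer}
Let $f(\xi,\vartheta)=A\,\mathsf s(B\xi+b)$, where $\vartheta=(A,B,b)$ and $\|A\|,\|B\|\le M$. The activation $\mathsf s$ acts coordinatewise and has bounded derivatives, as do $\tanh$, softplus and GELU. For $\varrho\in\R^d$, the tensor $\varrho\cdot D^af$ is the image under $(B^\top)^{\otimes a}$ of a diagonal tensor with entries $(A^\top\varrho)_i\,\mathsf s^{(a)}((B\xi+b)_i)$. Hence
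\[\|D^af\|\le M^{a+1}\sup|\mathsf s^{(a)}|,\]
whatever the dimension, the width and the biases. By \eqref{eq:submult}, the cross-entropy of a fixed number of spectrally bounded linear outputs is an admissible $\ell$.
\end{example}

\subsection{Adversarial learning}

In \eqref{eq:DRO}, $W_p$ is the Wasserstein distance for the Euclidean norm and $p\in[2,\infty]$. The case $p=\infty$ is adversarial training with $\ell^2$ perturbations. We assume that the data are spread out at some scale $\sigma\in(0,1]$.

\begin{assumption}\label{A2}
The measure $\mu_0$ has a finite first moment. It is a mixture of laws of random vectors $\sigma\,\Xi(\omega)$, where $\omega\sim N(0,I_d)$ and $\Xi$ is a diffeomorphism of $\R^d$ with $\|D^a\Xi\|,\|D^a\Xi^{-1}\|\le M_a$ for all $a\ge1$.
\end{assumption}

\begin{example}
Taking translations for $\Xi$ gives $\mu_0=\nu*N(0,\sigma^2I_d)$ for an arbitrary $\nu$ with finite first moment. This covers any training set augmented with Gaussian noise, a common practice in robust training \cite{Cohen}. By Lemma \ref{lem:HS}, $\Xi$ may also be a flow of the form \eqref{eq:ODE}.
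\end{example}

\subsection{Regularized risk minimization and associated control problems}\label{sec:results}

Fix integers $L,n\ge1$. Let $x\sim\mu_0$, and let $z_1,\dots,z_n$ be standard Gaussian vectors in $\R^d$, independent of each other and of $x$. Define an increasing sequence of finite index sets by
\[\Tr_0=\{1,\dots,n\},\qquad \Tr_{l+1}=\Tr_0\cup\{(\tau_1,\dots,\tau_b):0\le b<L,\ \tau_i\in\Tr_l\}.\]
Attach a vector in $\R^d$ to each index by
\begin{equation}\label{eq:etau}
e_i=z_i,\qquad e_{(\tau_1,\dots,\tau_b)}=D_x^b\nabla_x j(x,\theta)[e_{\tau_1},\dots,e_{\tau_b}].
\end{equation}
For instance, the empty tuple gives $e_\emptyset=\nabla j$, and $e_{(\emptyset)}=D^2j\,\nabla j$. Put
\[\K_l=\spn\{e_\tau:\tau\in\Tr_l\},\qquad \K=\K_L,\qquad \Gamma=(e_\tau\cdot e_{\tau'})_{\tau,\tau'\in\Tr_{L+1}},\]
and
\begin{equation}\label{eq:Psi}
\Psi(\Gamma,r):=\max_{v\in\K,\ |v|\le r}\ \sum_{a=1}^L\frac1{a!}D_x^aj(x,\theta)[v,\dots,v].
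\end{equation}
This is indeed a function of $\Gamma$ and $r$ alone. If $v=\sum_{\tau\in\Tr_L}c_\tau e_\tau$, then $|v|^2=\sum\Gamma_{\tau,\tau'}c_\tau c_{\tau'}$ and
\[D^{b+1}j[v,\dots,v]=\sum\Gamma_{\tau_0,(\tau_1,\dots,\tau_b)}\,c_{\tau_0}\cdots c_{\tau_b}.\]
Thus $\Psi$ is a semialgebraic function that depends only on $L$ and $n$. Our regularizer is
\begin{equation}\label{eq:R}
R_\delta(\theta):=\sup\{\E\,\Psi(\Gamma,\rho):\ 0\le\rho\le1,\ \|\rho\|_{L^p}\le\delta\},
\end{equation}
where $\rho$ ranges over random radii defined jointly with $(x,z_1,\dots,z_n)$. For $p=\infty$ and $\delta\le1$ it is simply $\E\,\Psi(\Gamma,\delta)$. For finite $p$ it reduces to a minimization over one scalar; see \eqref{eq:dual}.

\begin{theorem}[Regularization to all orders]\label{thm:main}
Let $p\in[2,\infty]$ and $1\le k<p$. There are $L$ and $n$, depending only on $k$ and $p$, such that under Assumptions \ref{A1} and \ref{A2}, for all $0<\delta\le\sigma$,
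\begin{equation}\label{eq:main}
\sup_{\theta\in\Theta}\big|\A_\delta(\theta)-J(\mu_0,\theta)-R_\delta(\theta)\big|\le C\sigma\,(\delta/\sigma)^k .
\end{equation}
The constant $C$ depends only on $k$, $p$, $T$ and $M_1,\dots,M_{L+1}$.
\end{theorem}

\begin{remark}
The optimal values of \eqref{eq:DRO} and \eqref{eq:Reg} therefore differ by at most the right side of \eqref{eq:main}. A minimizer of either problem is optimal for the other up to twice that amount. When $p=\infty$ the noise may vanish with the radius: if $\sigma=\delta^{1-s}$ for a fixed $s\in(0,1]$, every order in $\delta$ is still attained.
\end{remark}

Theorem \ref{thm:main} follows from a statement about individual attacks.

\begin{theorem}[Global attacks in a subspace of bounded dimension]\label{thm:subspace}
Let $K\ge1$ be an integer and $L=8K$. There is $n=n(K)$ with the following property. Under Assumptions \ref{A1} and \ref{A2}, for every $\theta\in\Theta$ and $r_0\in(0,1]$, with probability at least $1-Cr_0^K$,
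\[\max_{|v|\le r}j(x+v,\theta)-\max_{v\in\K,\,|v|\le r}j(x+v,\theta)\le C\sigma r_0^K\qquad\text{for all }r\in[0,\sigma r_0].\]
Here $C$ depends only on $K$, $T$ and $M_1,\dots,M_{L+1}$.
\end{theorem}

We next describe the control structure of \eqref{eq:Reg}. Write $Y=(X,P)$ and
\[\mathcal H(Y,\vartheta)=\big(f(X,\vartheta),\ -D_\xi f(X,\vartheta)^\top P+\nabla_\xi\Phi(X,\vartheta)\big).\]
The usual state and adjoint equations are
\begin{equation}\label{eq:XP}
\dot Y_t=\mathcal H(Y_t,\theta_t),\qquad X_0=x,\qquad P_T=-\nabla_\xi\ell(X_T,\theta_T).
\end{equation}
Set $Y^\emptyset=Y$. For each tuple $\tau=(\tau_1,\dots,\tau_b)\in\Tr_{L+1}$ with $b\ge1$, let $Y^\tau=(X^\tau,P^\tau)$ solve
\begin{equation}\label{eq:system}
\begin{cases}
\dot Y^\tau_t=\sum_\pi D_Y^{|\pi|}\mathcal H(Y_t,\theta_t)\big[Y_t^{\tau|I}:I\in\pi\big],\\[2pt]
P^\tau_T=-\sum_\pi D_\xi^{|\pi|}\nabla_\xi\ell(X_T,\theta_T)\big[X_T^{\tau|I}:I\in\pi\big].
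\end{cases}
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\dots,b\}$, and $\tau|I$ is the subtuple indexed by $I$. The initial value $X_0^\tau$ is $0$ if $b\ge2$. If $b=1$, it is $z_{\tau_1}$ when $\tau_1\in\Tr_0$ and $-P_0^{\tau_1}$ otherwise.

\begin{proposition}[Scalability]\label{prop:control}
For every tuple $\tau\in\Tr_{L+1}$ we have $e_\tau=-P^\tau_0$. Hence \eqref{eq:Reg}, with the regularizer of Theorem \ref{thm:main}, is a mean-field control problem for \eqref{eq:XP}--\eqref{eq:system}. It has at most $2|\Tr_{L+1}|$ state variables in $\R^d$, a number that depends only on $k$ and $p$. Each pair $Y^\tau$ is computed by one forward and one backward sweep along the trajectory of the unattacked input $x$.
\end{proposition}

\begin{remark}
The number $n$ comes from a structure theorem of Kane, whose proof gives bounds of Ackermann type. Theorem \ref{thm:main} therefore settles how the cost scales with $d$ and $\delta$, but it does not give a practical algorithm for large $k$. Below order three, two pairs of sweeps are enough, as we show next.
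\end{remark}

\subsubsection{Second order regularization}

For noisy data, the objective derived formally in \cite{GG} for large gradients is valid for every $\theta$. No separate objective for small gradients is needed.

\begin{theorem}\label{thm:second}
Let $p=\infty$ and $2\le k<3$. Under Assumptions \ref{A1} and \ref{A2}, estimate \eqref{eq:main} holds with
\[R_\delta(\theta)=\delta\,\E|\nabla_xj|+\frac{\delta^2}2\,\E\left[\frac{\nabla_xj^\top D_x^2j\,\nabla_xj}{|\nabla_xj|^2}\right],\]
where the quotient is $0$ if $\nabla_xj=0$. The constant depends only on $k$, $T$ and finitely many $M_a$.
\end{theorem}

\subsubsection{Limits of regularization}

A \emph{pass of order $b$} takes a point $y$ and vectors $v_1,\dots,v_b$, and returns $j(y,\theta)$ and $D^b\nabla j(y,\theta)[v_1,\dots,v_b]$. A \emph{procedure} is a randomized adaptive algorithm that knows $\delta$ and $\mu_0$ and accesses $\theta$ only through passes. This covers the computation of $\Gamma$ as well as iterative gradient attacks.

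\begin{theorem}\label{thm:lower}\
\begin{enumerate}[(i)]
\item \emph{(Noise is necessary.)} Let $p=\infty$ and $N\ge1$. There are a dimension $d$, a model satisfying Assumption \ref{A1} and $c>0$ such that the following holds when $\mu_0$ is the point mass at $0$. Suppose a procedure makes $N$ passes of order at most $N$ and returns $U$, with $\sup_\theta\E|U|<\infty$. Then
\[\sup_\theta|\A_\delta(\theta)-\E U|\ge c\,\delta^2\qquad(0<\delta\le1).\]
\item \emph{(Order $p$ cannot be exceeded.)} Let $p<k<\infty$. There is $c>0$ such that, for all small $\delta$, there are a dimension $d$ and a model satisfying Assumption \ref{A1} with absolute constants for which the following holds when $\mu_0=N(0,I_d)$. Any procedure that, for every $\theta$, estimates $\A_\delta(\theta)$ within $\delta^k$ with probability at least $2/3$ needs at least $\exp(c\,\delta^{-2(k-p)/p})$ passes.
\end{enumerate}
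\end{theorem}

For the same Gaussian data and $k<p$, Theorem \ref{thm:main} yields such an estimate from a number of passes polynomial in $1/\delta$; see section \ref{sec:training}. So the threshold is exactly $p$.

\subsection{Related results in the literature}

\emph{First order expansions} of the robust risk appear in \cite{GCK,BDOW,GG}. They explain gradient penalties that go back to \cite{DL}. Curvature penalties were proposed in \cite{CURE}.

Among \emph{higher order results}, Kuhn, Shafiee and Wiesemann \cite[Theorem 8.6]{KSW} bound the robust risk from above by $p-1$ variation terms and a Lipschitz term. Sauldubois \cite{Sauldubois} constructs expansions of second and of arbitrary order for a fixed functional. Theorem \ref{thm:main} is two-sided, is uniform over all networks and dimensions, and bounds the number of state variables. To our knowledge, no earlier result has these properties with an error $O(\delta^k)$ for any $k>2$. Note that $R_\delta$ is not a truncated power series in $\delta$.

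\emph{Global solution of the inner problem} is known when a transport penalty dominates the curvature of the loss, so that the problem is concave \cite{SND}. Madry et al.\ \cite{Madry} found experimentally that gradient attacks work well without concavity. Bubeck et al.\ \cite{Bubeck} proved that one gradient step finds adversarial examples on random two-layer networks. In Theorem \ref{thm:subspace} the weights are arbitrary and the Lagrange multiplier of the constraint may be arbitrarily small. The randomness is in the input, as in smoothed analysis \cite{ST}.

Several \emph{ingredients} are borrowed. The vectors \eqref{eq:etau} are Butcher's elementary differentials \cite{Butcher} with random leaves. For a quadratic loss, $\K$ is a randomized block Krylov space, of the kind used for low-rank approximation and trust-region problems \cite{HMT,CD}. The main external tool is Kane's decomposition of Gaussian polynomials \cite{Kane1,Kane2}. In \cite{Kane2} he combines it with a splitting of the Gaussian into a large and a small increment to analyze a pseudorandom generator. The new step here is Lemma \ref{lem:key}, which uses the mere existence of a decomposition to locate a global maximizer, without computing the decomposition.

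\subsection{Outline}

Section \ref{sec:all} proves Theorems \ref{thm:subspace} and \ref{thm:main}. Section \ref{sec:second} proves Theorem \ref{thm:second}, and section \ref{sec:lower} proves Theorem \ref{thm:lower}. Section \ref{sec:training} proves Proposition \ref{prop:control} and discusses sampling. Section \ref{sec:concl} lists what remains open.

\section{Regularization of arbitrary order}\label{sec:all}

Throughout this section and the next, constants $C$ are independent of $d$, $\theta$, $\sigma$ and the radii.

\subsection{Derivative bounds and Gaussian tools}

\begin{lemma}\label{lem:HS}
Under Assumption \ref{A1}, for $a\ge1$, the norms $\|D_x^aX_{x,t}\|$ and $\|D^a_xj\|$ are bounded in terms of $a$, $T$ and $M_1,\dots,M_a$. The same holds for the inverse flow.
\end{lemma}

\begin{proof}
By Fa\`a di Bruno's formula,
\[\frac{d}{dt}D^aX=Df\,D^aX+\sum_{|\pi|\ge2}D^{|\pi|}f\big[D^{|I|}X:I\in\pi\big],\]
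where $\pi$ runs over partitions of the $a$ arguments. The initial value has norm at most $1$. Permuting arguments preserves $\|\cdot\|$, so \eqref{eq:submult}, Gronwall's inequality and induction on $a$ bound $\|D^aX\|$. The same chain rule and \eqref{eq:submult} then bound $\|D^aj\|$. For the inverse flow, reverse time.
\end{proof}

Let $\zeta\sim N(0,I_d)$ and write $\|G\|_2=(\E G(\zeta)^2)^{1/2}$. We use two standard facts \cite{Janson}. First, a polynomial of degree at most $L$ satisfies $\E\|D^aG(\zeta)\|^2\le L^a\|G\|_2^2$. Second, by hypercontractivity, the $L^t$ norm of a Hilbert-valued Gaussian polynomial is at most a constant times its $L^2$ norm. The constant depends only on $t$ and the degree.

\begin{lemma}\label{lem:hermite}
Let $F:\R^d\to\R$ be smooth with bounded derivatives of orders $1,\dots,L+1$. Let $G$ be its Gaussian $L^2$ projection onto the polynomials of degree at most $L$. Then
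\[\E\|D^a(F-G)(\zeta)\|^2\le\E\|D^{L+1}F(\zeta)\|^2\qquad(0\le a\le L).\]
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\E D^a(F-G)(\zeta)=0$ for $a\le L$. Apply the Gaussian Poincar\'e inequality to each entry, and repeat until the order is $L+1$.
\end{proof}

The next statement is Kane's non-singular decomposition theorem \cite[Theorem 6]{Kane2}, which rests on \cite{Kane1}.

\begin{theorem}[Kane]\label{thm:kane}
Given $L\ge1$ and $c,s>0$, there are $m_0$ and $C$ such that the following holds for all $d$ and all $\eps\in(0,1/2)$. For every polynomial $G$ on $\R^d$ of degree at most $L$, there are $1\le m\le m_0$, polynomials $g=(g_1,\dots,g_m)$ of degree at most $L$ with $\|g_i\|_2\le1$, and a polynomial $h$ on $\R^m$, such that $G_0=h\circ g$ has degree at most $L$ and
\[\|G-G_0\|_2\le C\eps^s\|G\|_2,\qquad \P\Big(\det\big(Dg(\zeta)Dg(\zeta)^\top\big)^{1/2}<\eps^c/C\Big)\le C\eps^s.\]
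\end{theorem}

We will need to move along the directions $z_i$, whose length is about $\sqrt d$. Inserting the same real Gaussian vector twice into a tensor produces a trace, and the Hilbert--Schmidt norm gives no dimension-free control of traces. Complex Gaussian vectors do not produce them.

\begin{lemma}\label{lem:complex}
Let $Z\in\Cx^{d\times m}$ have independent standard Gaussian real and imaginary parts. Define $\Lambda:\Cx^d\times\Cx^m\to\Cx^d$ by $\Lambda(v,w)=v+Zw$. For every real $a$-linear form $A$, extended complex-linearly, and every $t\ge1$,
\[\big(\E\|A[\Lambda\,\cdot,\dots,\Lambda\,\cdot]\|^t\big)^{1/t}\le C(a,m,t)\|A\|.\]
\end{lemma}

\begin{proof}
The tensor on the left has $(m+1)^a$ blocks. Each is obtained by inserting columns of $Z$, possibly repeated, into some $b\le a$ slots of $A$. The product of any two entries of $Z$ has mean zero. So, in Wick's formula for the expected squared norm of a block, entries of $Z$ pair only with entries of $\bar Z$. There are $b!$ such pairings. Each contributes either $0$ or $2^b$ times the inner product of $A$ with a permutation of itself. The total is at most $2^bb!\|A\|^2$. This proves the case $t=2$, and hypercontractivity gives the others.
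\end{proof}

\subsection{Locating the maximizer}

Suppose that the loss is close to $h\circ Q$, where $Q$ has few components and is nearly linear. Nothing is assumed about the size or shape of $h$, so gradient iterations may be arbitrarily unstable. The idea is to correct each iterate along the columns of $Z$ so that $Q$ keeps the value it has at the maximizer. Then $\nabla h$ is always evaluated at the same point, and the iteration contracts. It depends on the unknown maximizer, but all its iterates lie in subspaces that do not.

Real polynomials are extended holomorphically to complex arguments, and $\top$ denotes transposition without conjugation.

\begin{lemma}\label{lem:key}
Let $u:\R^d\to\R$, $Q:\R^d\to\R^m$ and $h:\R^m\to\R$ be polynomial maps, and put $u_0=h\circ Q$. Let $Z\in\Cx^{d\times m}$ and $\Lambda(v,w)=v+Zw$. Let $\mathbb B$ be the closed unit ball of $\Cx^{d+m}$. Suppose that, for some $\kappa\ge1$ and $\eta\in(0,1]$:
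\begin{enumerate}[(a)]
\item $\|DQ(0)\|\le\kappa$, and the $m$-th singular values of $DQ(0)$ and $DQ(0)Z$ are at least $1/\kappa$;
\item $D(Q\circ\Lambda)$ is $\kappa$-Lipschitz on $\mathbb B$;
\item $|\nabla u-\nabla u_0|\le\eta^2$ on $\Lambda(\mathbb B)$.
\end{enumerate}
Let $\K_0\subset\K_1\subset\cdots$ be subspaces of $\R^d$ whose complexifications satisfy $Z\Cx^m\subset\K_0^{\Cx}$ and $\nabla u(\K_l^{\Cx})\subset\K_{l+1}^{\Cx}$. Then for each $0<r\le1/(20\kappa^4)$ there is $v^*\in\R^d$ with $|v^*|\le r$,
\[u(v^*)\ge\max_{v\in\R^d,\,|v|\le r}u(v)-\eta,\qquad\text{and}\qquad\dist(v^*,\K_l)\le(10\kappa^4r)^l+2\eta\quad\text{for all }l.\]
\end{lemma}

\begin{proof}
Let $v^*$ maximize $u_0(v)-\frac\eta2|v|^2$ on the real ball of radius $r$. By (c), the oscillation of $u-u_0$ on this ball is at most $2r\eta^2$. Since $\eta r^2/2+2r\eta^2\le\eta$, the first claim follows. The second is trivial if $r\le2\eta$, so assume $r>2\eta$.

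The optimality condition reads $\nabla u_0(v^*)=(\eta+\lambda)v^*$ for some $\lambda\ge0$. Set $t=1/(\eta+\lambda)\le1/\eta$ and $\alpha=t\nabla h(Q(v^*))$. Then
\begin{equation}\label{eq:KKT}
v^*=DQ(v^*)^\top\alpha .
\end{equation}
By (a) and (b), the $m$-th singular value of $DQ(v^*)$ is at least $1/\kappa-\kappa r\ge1/(2\kappa)$. Therefore $|\alpha|\le2\kappa r$.

Let $v\in\Cx^d$ satisfy $e:=|v-v^*|\le r$. We claim that there is $w\in\Cx^m$ with
\begin{equation}\label{eq:correct}
Q(v+Zw)=Q(v^*),\qquad|w|\le4\kappa^2e .
\end{equation}
On the ball $|w|\le4\kappa^2e$, consider the map
\[w\mapsto w-(DQ(0)Z)^{-1}\big(Q(v+Zw)-Q(v^*)\big).\]
There $|(v,w)|\le6\kappa^2r\le1$. By (a) and (b), the derivative of the map has norm at most $6\kappa^4r\le1/2$. Its value at $0$ has norm at most $\kappa|Q(v)-Q(v^*)|\le2\kappa^2e$. It is thus a contraction of the ball into itself, and its fixed point satisfies \eqref{eq:correct}.

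Now put $v'=t\nabla u(v+Zw)$. By the chain rule and \eqref{eq:correct},
\[t\nabla u_0(v+Zw)=DQ(v+Zw)^\top\alpha ,\]
with the same $\alpha$ as in \eqref{eq:KKT}. The matrix $DQ(v+Zw)$ is the derivative of $Q\circ\Lambda$ in its first argument at $(v,w)$. Also $|(v,w)-(v^*,0)|\le5\kappa^2e$. Subtracting \eqref{eq:KKT} and using (b) and (c), we get
\[|v'-v^*|\le\kappa\cdot5\kappa^2e\cdot2\kappa r+t\eta^2\le10\kappa^4r\,e+\eta .\]
The right side is at most $r$, so the step can be repeated. If $v\in\K_l^{\Cx}$, then $v+Zw\in\K_l^{\Cx}$ and $v'\in\K_{l+1}^{\Cx}$. Starting from $v_0=0$, we obtain $v_l\in\K_l^{\Cx}$ with $|v_l-v^*|\le(10\kappa^4r)^l+2\eta$. The real part of $v_l$ lies in $\K_l$ and is at least as close to $v^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:subspace}}

By conditioning, it is enough to treat one component $x=\sigma\Xi(\omega)$ of the mixture. Replace $j$ by $j(\sigma\,\cdot)/\sigma$ and $x$ by $x/\sigma$. Since $\sigma\le1$, the bounds of Lemma \ref{lem:HS} are preserved. Each $e_\tau$ is multiplied by a positive number, so $\K$ is unchanged. We may thus assume $\sigma=1$.

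Let $c=1/48$, and let $m_0$ be given by Theorem \ref{thm:kane} for $L$, $c$ and $s=L+1$. We take
\[n=96Lm_0 .\]
Put $\eps=\sqrt{r_0}$. We may assume that $\eps$ is smaller than a constant with the permitted dependence, since otherwise the claim is vacuous for large $C$.

\smallskip
\emph{Step 1: a local polynomial model.} Write $\omega=y+\eps\zeta$, where $y\sim N(0,(1-\eps^2)I_d)$ and $\zeta\sim N(0,I_d)$ are independent. We fix $y$; all probabilities below are conditional on it. The function
\[F(\zeta)=j(\Xi(y+\eps\zeta))\]
satisfies $\|D^aF\|\le C\eps^a$ for $1\le a\le L+1$, by Lemma \ref{lem:HS} and \eqref{eq:submult}. Subtracting a constant from $j$, we may assume $\E F=0$. Then $\|F\|_2\le C$ by the Poincar\'e inequality.

Apply Lemma \ref{lem:hermite} to $F$, and then Theorem \ref{thm:kane} to the projection $G$. We obtain $G_0=h\circ g$, with $m\le m_0$ inner polynomials, such that
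\begin{equation}\label{eq:Delta}
\Delta:=\sum_{a=1}^L\|D^a(F-G_0)(\zeta)\|\qquad\text{satisfies}\qquad\E\Delta^2\le C\eps^{2L+2}.
\end{equation}
The polynomials $g$ and $h$ do not depend on $\zeta$ or on the $z_i$.

\smallskip
\emph{Step 2: return to input coordinates.} Let $S(v)=\eps^{-1}(\Xi^{-1}(x+\eps v)-y)$. Then
\[S(0)=\zeta,\qquad\|D^aS\|\le C\eps^{a-1},\qquad j(x+\eps v)=F(S(v)).\]
Let $\hat S$ and $u$ be the Taylor polynomials of degree $L$ at $0$ of $S$ and of $v\mapsto j(x+\eps v)$. Put
\[Q=g\circ\hat S,\qquad u_0=h\circ Q=G_0\circ\hat S .\]
These have degree at most $L^2$. We claim that, for $1\le a\le L^2$,
\begin{equation}\label{eq:jets}
\|D^aQ(0)\|\le C\sum_{b=1}^L\|D^bg(\zeta)\|,\qquad\|D^a(u-u_0)(0)\|\le C(\Delta+\eps^{L+1}).
\end{equation}
The first bound follows from the chain rule and \eqref{eq:submult}. For $a\le L$ so does the second, because $D^a(u-u_0)(0)=D^a((F-G_0)\circ S)(0)$. For $a>L$ we have $D^au=0$, and
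\[\|D^au_0(0)\|\le C\sum_{b=1}^L\|D^bG_0(\zeta)\|\,\eps^{a-b}\le C\sum_{b=1}^L(\eps^b+\Delta)\,\eps^{a-b}.\]
This proves \eqref{eq:jets}. Since $\|g_i\|_2\le1$, every moment of $\sum_b\|D^bg(\zeta)\|$ is bounded independently of $d$ and $\eps$.

\smallskip
\emph{Step 3: the good event.} From $z_1,\dots,z_n$ form $48L$ independent matrices $Z\in\Cx^{d\times m}$. Each uses $2m$ of the vectors as the real and imaginary parts of its columns, and each defines a map $\Lambda$. The following four statements hold outside an event of probability $C\eps^L$.
\begin{enumerate}[(E1)]
\item For every one of the matrices, $\sum_{a\ge1}\|D^a((u-u_0)\circ\Lambda)(0)\|\le\eps^{L/2}$.
\item $\|Dg(\zeta)\|\le\eps^{-c/m}$, and for every one of the matrices, $\sum_{a\ge1}\|D^a(Q\circ\Lambda)(0)\|\le\eps^{-c}$.
\item The $m$-th singular value of $DQ(0)$ is at least $\eps^{2c}/C$.
\item For at least one of the matrices, the $m$-th singular value of $DQ(0)Z$ is at least $\eps^{3c}/C$.
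\end{enumerate}

For (E1), apply Lemma \ref{lem:complex} conditionally on $\zeta$, and then \eqref{eq:jets} and \eqref{eq:Delta}. The sum has second moment at most $C\eps^{2L+2}$, so Markov's inequality applies. For (E2), the same lemma, applied to each component of $Q$, bounds every moment of the sum. Markov's inequality with the moment of order $Lm_0/c$ gives both parts.

For (E3), Theorem \ref{thm:kane} shows that the product of the $m$ singular values of $Dg(\zeta)$ is at least $\eps^c/C$, except with probability $C\eps^{L+1}$. With (E2), the smallest is then at least $\eps^{2c}/C$. Now use $DQ(0)=Dg(\zeta)D\Xi^{-1}(x)$ and $\|D\Xi\|\le M_1$.

For (E4), fix $\zeta$ for which (E3) holds. Write $DQ(0)=BO$, where $O\in\R^{m\times d}$ has orthonormal rows and $\|B^{-1}\|\le C\eps^{-2c}$. The matrix $OZ$ is an $m\times m$ complex Gaussian matrix. If its smallest singular value is below $\eps^c$, then one of its columns is within $\sqrt m\,\eps^c$ of the span of the others. This has probability at most $C\eps^c$. By independence, it happens for all $48L$ matrices with probability at most $C\eps^{48Lc}=C\eps^L$.

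\smallskip
\emph{Step 4: conclusion.} On the good event, choose $Z$ as in (E4) and put
\[\kappa=\eps^{-4c}=\eps^{-1/12},\qquad\eta=\eps^{L/4}=r_0^K .\]
For small $\eps$, hypothesis (a) of Lemma \ref{lem:key} follows from (E2)--(E4). Expanding the polynomials at $0$ shows that (b) follows from (E2), and (c) from (E1). For (c), note that $\nabla(u-u_0)(v+Zw)$ is the gradient of $(u-u_0)\circ\Lambda$ in $v$. The columns of $Z$ lie in $\K_0^{\Cx}$. Finally,
\[\nabla u(v)=\sum_{b=0}^{L-1}\frac{\eps^{b+1}}{b!}D^b\nabla j(x)[v,\dots,v],\]
so \eqref{eq:etau} and multilinearity give $\nabla u(\K_l^{\Cx})\subset\K_{l+1}^{\Cx}$.

Let $0<r\le r_0$ and $r'=r/\eps\le\eps$. Then $20\kappa^4r'\le20\eps^{2/3}\le\eps^{1/2}$. Lemma \ref{lem:key} gives a point $v^*$ that maximizes $u$ on the ball of radius $r'$ up to $\eta$, and satisfies
\[\dist(v^*,\K)\le\eps^{L/2}+2\eta\le3\eta .\]
Its orthogonal projection $\bar v$ onto $\K$ satisfies $|\eps\bar v|\le r$. On the real unit ball $|j(x+\eps v)-u(v)|\le C\eps^{L+1}$, and $j$ is $C$-Lipschitz. Hence
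\[j(x+\eps\bar v)\ge\max_{|v|\le r}j(x+v)-Cr_0^K .\]
The good event does not depend on $r$. Its complement has conditional probability at most $C\eps^L\le Cr_0^K$ for every $y$. Integrating over $y$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $\psi(x,r)=\max_{|v|\le r}j(x+v)-j(x)$, and let $\psi_\K(x,r)$ be the same maximum restricted to $\K$. By Lemma \ref{lem:HS} and Taylor's formula,
\begin{equation}\label{eq:psi}
0\le\psi_\K\le\psi\le Cr,\qquad|\psi_\K(x,r)-\Psi(\Gamma,r)|\le Cr^{L+1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:radii}
\A_\delta(\theta)-J(\mu_0,\theta)=\sup\{\E\,\psi(x,\rho):\rho\ge0,\ \|\rho\|_{L^p}\le\delta\}.
\end{equation}
Indeed, an admissible coupling $(x,\tilde x)$ gives the radius $\rho=|\tilde x-x|$. Conversely, a radius gives a coupling by measurable selection of a maximizer.

Let $\beta=(p-k)/(p-1)$ if $p<\infty$, and $\beta=1$ if $p=\infty$. Put
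\[K=\lceil k/\beta\rceil,\qquad r_0=(\delta/\sigma)^\beta,\]
and take $L$ and $n$ from Theorem \ref{thm:subspace}. Every $\rho$ admissible in \eqref{eq:R} satisfies
\begin{equation}\label{eq:moment}
\E\rho^{L+1}\le\E\rho^k\le\delta^k\le\sigma(\delta/\sigma)^k .
\end{equation}
Together with \eqref{eq:psi} and \eqref{eq:radii}, this gives $R_\delta\le\A_\delta-J+C\sigma(\delta/\sigma)^k$.

For the reverse inequality, let $\rho$ be admissible in \eqref{eq:radii}, and put $\rho'=\rho\,\mathbf 1_{\{\rho\le\sigma r_0\}}$. Then $\rho'$ is admissible in \eqref{eq:R}. If $p=\infty$, then $\rho'=\rho$. Otherwise
\[\E[\psi(x,\rho)-\psi(x,\rho')]\le C\,\E\big[\rho\,\mathbf 1_{\{\rho>\sigma r_0\}}\big]\le C\delta^p(\sigma r_0)^{1-p}=C\sigma(\delta/\sigma)^k .\]
The estimate in Theorem \ref{thm:subspace} holds for all radii at once, so it applies to the random radius $\rho'$. On the exceptional event we use $\psi(x,\rho')\le C\sigma$. Therefore
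\[\E\,\psi(x,\rho')\le\E\,\psi_\K(x,\rho')+C\sigma r_0^K\le R_\delta+C\sigma(\delta/\sigma)^k ,\]
where the last step uses \eqref{eq:psi} and \eqref{eq:moment}. Taking the supremum over $\rho$ proves \eqref{eq:main}.\qed

\begin{remark}
The loss may also depend on a label that the adversary cannot change. If Assumption \ref{A1} holds uniformly in the label, and Assumption \ref{A2} holds for the conditional laws of the features, one applies Theorem \ref{thm:subspace} conditionally on the label. The proof above is otherwise unchanged.
\end{remark}

\section{Second order regularization}\label{sec:second}

We use Kane's strong anticoncentration inequality \cite[Proposition 6]{Kane1}, in the case of a single tensor. For a polynomial $G$ of degree at most $L$ and $0<t<1/2$, it gives
\begin{equation}\label{eq:anti}
\P\big(|\nabla G(\zeta)|<t\,\|D^2G(\zeta)\|\big)\le C_L\,t\log(1/t).
\end{equation}

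\begin{proof}[Proof of Theorem \ref{thm:second}]
As before, we may assume $\sigma=1$ and $x=\Xi(\omega)$. We may also assume $\delta\le1/2$. Write $b=\nabla j(x)$ and $H=D^2j(x)$. Suppose first that $b\ne0$, and let $e=b/|b|$. For $|w|\le1$,
\[b\cdot w\le|b|-\tfrac12|b|\,|w-e|^2,\qquad\tfrac12\big|H[w,w]-H[e,e]\big|\le\|H\|\,|w-e| .\]
Maximizing over $|w-e|\in[0,2]$ and using Taylor's formula, we obtain
\[\Big|\psi(x,\delta)-\delta|b|-\frac{\delta^2}2H[e,e]\Big|\le2\delta^2\mathcal E+C\delta^3,\qquad\mathcal E:=\min\Big\{\|H\|,\frac{\delta\|H\|^2}{|b|}\Big\}.\]
This also holds when $b=0$, with $e=0$ and $\mathcal E=\|H\|$. It remains to show that $\E\,\mathcal E\le C\delta^{k-2}$.

Let $b'$ and $H'$ be the gradient and Hessian of $j\circ\Xi$ at $\omega$. Then $|b'|\le C|b|$ and $\|H\|\le C(\|H'\|+|b'|)$. If $\|H'\|\le|b'|$, it follows that $\mathcal E\le C\delta$. Otherwise $\mathcal E$ is at most a constant times the same expression in $b'$ and $H'$. So we may assume that $\Xi$ is the identity.

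Put $\eps=\delta^{(3-k)/2}$, and choose $L$, depending only on $k$, so that $\eps^{2L-2}\le\delta^5$. Define $y$, $\zeta$, $F$ and its projection $G$ as in Step 1 above. Let
\[\hat b=\eps^{-1}\nabla G(\zeta),\qquad\hat H=\eps^{-2}D^2G(\zeta).\]
By Lemma \ref{lem:hermite} and Markov's inequality, $|b-\hat b|+\|H-\hat H\|\le\delta^2$ except with probability $C\delta$. Let $\Omega$ be the event that this holds and $\|H\|>\delta$. The complement of $\Omega$ contributes at most $C\delta$ to $\E\,\mathcal E$.

Let $t\in[\delta,1]$. On $\Omega$, the inequality $|b|<t\|H\|$ implies $|\hat b|<4t\|\hat H\|$. Hence \eqref{eq:anti} gives
\[\P\big(\Omega\cap\{|b|<t\|H\|\}\big)\le Ct\eps^{-1}\log(1/\delta).\]
(The bound is trivial when $4t/\eps\ge1/2$.) On $\Omega$ we have $\mathcal E\le C\min\{1,\delta\|H\|/|b|\}$. Summing over dyadic $t\in[\delta,1]$, we conclude that
\[\E\,\mathcal E\le C\delta\eps^{-1}\log^2(1/\delta)\le C\delta^{k-2}.\qedhere\]
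\end{proof}

\section{Limits of regularization}\label{sec:lower}

In both constructions $f=0$ and $\Phi=0$, so that $j=\ell$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $N'=N(N+1)$ and $d=2N'+1$. Fix a smooth compactly supported $\chi$ equal to $1$ on the unit ball. The parameters are the symmetric matrices $H$ of spectral norm at most $1$, and
\[j(x,H)=\tfrac12\chi(x)\,x^\top Hx .\]
For $\delta\le1$ we have $\A_\delta(H)=\frac{\delta^2}2\lambda_+(H)$, where $\lambda_+$ is the positive part of the top eigenvalue. The answer to a pass is determined by $Hy,Hv_1,\dots,Hv_b$. We may therefore assume that the procedure observes the products of $H$ with $N'$ adaptively chosen orthonormal vectors.

For an orthonormal basis $(o_a)$, let $\partial_{ab}$ denote differentiation in $H$ in the direction $\frac12(o_ao_b^\top+o_bo_a^\top)$. The operator $\mathcal D=\det(\partial_{ab})$ does not depend on the basis. We claim that $\mathcal D\lambda_+\ne0$ as a distribution. The derivative of $\lambda_+$ in the direction $I_d$ is $1-\mathbf 1_{\mathcal C}$, where $\mathcal C$ is the negative semidefinite cone. So $\mathcal D\lambda_+=0$ would imply $\mathcal D\mathbf 1_{\mathcal C}=0$. The function $e^{\tr H}$ decays exponentially on $\mathcal C$, so a cutoff argument allows it as a test function. Since $\mathcal De^{\tr H}=e^{\tr H}$, we would get $\int_{\mathcal C}e^{\tr H}\,dH=0$, which is false.

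By the claim and the homogeneity of $\lambda_+$, there is a test function $\phi$, supported in the parameter set, such that $\varpi=\mathcal D\phi$ satisfies $\int\lambda_+\varpi\,dH\ne0$. We now show that
\begin{equation}\label{eq:orth}
\int\E[U\mid H]\,\varpi(H)\,dH=0 .
\end{equation}
By Fubini's theorem we may fix the internal randomness of the procedure. Extend the procedure arbitrarily to all symmetric matrices, and let $H$ have density $\mathsf g(H)\propto e^{-\tr H^2}$. Let $V$ be the span of the queried vectors. Given the observations, $H$ has density proportional to $\mathsf g$ on a translate of $\mathrm{Sym}(V^\perp)$. This standard fact (compare \cite{SER}) follows by induction on the queries, from rotation invariance and the independence of the entries.

Hence the conditional mean of $\varpi/\mathsf g$ is a multiple of the integral of $\varpi$ over that translate. Choose a basis whose first $N'$ vectors span $V$. Since $d>2N'$, every term of $\det(\partial_{ab})$ contains a factor $\partial_{ab}$ with $a,b>N'$. This factor is a derivative along $\mathrm{Sym}(V^\perp)$, so the integral vanishes. As $U$ is a function of the observations, \eqref{eq:orth} follows. Consequently
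\[\frac{\delta^2}2\Big|\int\lambda_+\varpi\,dH\Big|\le\|\varpi\|_{L^1}\sup_H\big|\A_\delta(H)-\E[U\mid H]\big| .\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Fix a smooth odd activation $\mathsf s:\R\to[-1,1]$ equal to $1$ on $[1,\infty)$. For $d\ge16$ and $b\in\{\pm1\}^d\cup\{0\}$, let
\[j(x,b)=1+\mathsf s\Big(d^{-1/2}\sum_{i=1}^db_i\,\mathsf s(x_i)-\frac{\sqrt d}2\Big).\]
By Example \ref{ex:layer} and \eqref{eq:submult}, Assumption \ref{A1} holds with absolute constants. We have $j\ge0$ and $j(\cdot,0)=0$, so $\A_\delta(0)=0$.

If $b\ne0$, then $j(b,b)=2$ and $\E|x-b|^p\le C_pd^{p/2}$. The adversary can move a fraction $\delta^p/(C_pd^{p/2})$ of $\mu_0$ to the point $b$. Take $d=\lfloor c_0\delta^{-2(k-p)/p}\rfloor$ with $c_0$ small. Then $\A_\delta(b)>2\delta^k$, so the procedure must distinguish $b$ from $0$.

Let $b$ be uniform on $\{\pm1\}^d$. The function $j(\cdot,b)$ vanishes near a given point $y$ unless $\sum b_i\mathsf s(y_i)\ge d/4$. By Hoeffding's inequality this has probability at most $e^{-d/32}$. Run the procedure on $0$ and on $b$ with the same internal randomness. If it makes at most $N$ passes, the two runs differ with probability at most $Ne^{-d/32}$. Both succeed with probability at least $1/3$, and in that case they differ. Thus $N\ge e^{d/32}/3$.
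\end{proof}

\section{Training robust neural networks}\label{sec:training}

\begin{proof}[Proof of Proposition \ref{prop:control}]
The solution of \eqref{eq:XP} is smooth in $x$. It satisfies the adjoint identity $P_0=-\nabla_xj$; see \cite[section 2.3]{GG}. Differentiate \eqref{eq:XP} in $x$ along the directions $e_{\tau_1},\dots,e_{\tau_b}$, holding these vectors fixed. Fa\`a di Bruno's formula gives \eqref{eq:system}, with initial value $e_{\tau_1}$ if $b=1$ and $0$ if $b\ge2$.

Order the tuples first by the least $l$ with $\tau\in\Tr_l$, and then by length. The equations for $Y^\tau$ involve only $Y^\tau$ and earlier variables. The equation for $X^\tau$ is linear and does not involve $P^\tau$, so it is solved forward. The linear equation for $P^\tau$ is then solved backward. By uniqueness and induction, $Y^\tau=D_x^bY[e_{\tau_1},\dots,e_{\tau_b}]$. In particular $P_0^\tau=-e_\tau$.
\end{proof}

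To evaluate the objective, one draws $x$ and $z_1,\dots,z_n$, runs the sweeps, and forms $\Gamma$. The remaining computation does not involve $d$. For $p=\infty$, the quantity $j(x,\theta)+\Psi(\Gamma,\delta)$ is an unbiased estimate of the regularized risk. For finite $p$,
\begin{equation}\label{eq:dual}
R_\delta(\theta)=\min_{\gamma\ge0}\Big\{\gamma\delta^p+\E\max_{0\le r\le1}\big(\Psi(\Gamma,r)-\gamma r^p\big)\Big\}.
\end{equation}
Indeed, mixing two radii by a coin toss shows that \eqref{eq:R} is a concave nondecreasing function of the budget $\delta^p$. A supergradient at $\delta^p$ is an optimal $\gamma$.

The integrand in \eqref{eq:dual} takes values in $[0,C]$ and is $1$-Lipschitz in $\gamma$, and only $\gamma\le C\delta^{-p}$ matters. By Hoeffding's inequality on a grid of values of $\gamma$, a sample of size $O(\delta^{-2k}\log(1/\delta))$ determines $R_\delta(\theta)$ within $\delta^k$ with probability $9/10$. If $\mu_0=N(0,I_d)$, the Poincar\'e inequality bounds the variance of $j$, so the same sample also estimates $J$. Applying this with a slightly larger $k<p$ absorbs the constant in \eqref{eq:main}. This gives the polynomial upper bound announced after Theorem \ref{thm:lower}.

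\section{Conclusions}\label{sec:concl}

For smooth ResNets and noisy data, distributionally robust learning agrees with a scalable regularized control problem to every order below $p$, uniformly over the network and the dimension. The noise cannot be dropped, and the order $p$ cannot be exceeded.

Three questions remain open. 1) How many state variables does order $k$ really need? Any improvement of $m_0$ in Theorem \ref{thm:kane} carries over directly to $n$. 2) Is the endpoint $k=p$ attained when $2<p<\infty$? For $p=2$ it is, by the first order theorem of \cite{GG}. 3) What happens for $\ell^\infty$ perturbations or for ReLU activations? Our proof uses the Euclidean optimality condition \eqref{eq:KKT} and the smoothness of the network.

\end{document}
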